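\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}

\title{An approximation scheme for the expected Nash product\\ with XOS valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a fully polynomial randomized approximation scheme for the expected product of the agents' values under independent rounding of a fractional allocation. It applies to all monotone submodular and XOS valuations, uses only value queries, and allows capacities on the bundle sizes. With capacities the result is sharp: approximation becomes NP-hard if XOS values are raised to any fixed rational power above $1$, or if subadditive valuations are allowed. In the same model, assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine the largest class of monotone valuations that contains XOS and admits such a scheme.
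\end{abstract}

\section{Introduction}

We study the following estimation problem.

\paragraph{Expected Nash Product.}
There are $m$ items and $n$ agents with monotone valuations $v_i:2^{[m]}\to\RR_+$. We are given a fractional allocation $\by$, and each item $j$ goes independently to agent $i$ with probability $y_{ij}$. Writing $R_i$ for the bundle of agent $i$, the task is to estimate, within a factor of $1\pm\epsilon$,
$$F(\by)=\E\Big[\prod_{i=1}^n v_i(R_i)\Big].$$

Li and Vondr\'ak \cite{LV21} obtained the first constant-factor approximation for Nash Social Welfare with submodular valuations by independently rounding a relaxation with objective $\prod_i\E[v_i(R_i)]$. Their factor has since been greatly improved \cite{GHLVV23,BFHLZ25}, also by means of the same relaxation \cite{CKMV25}. Their objective is a product of multilinear extensions, whereas $F$ is the multilinear extension of the product. In particular $F$ has no integrality gap: its maximum is exactly the optimal Nash product.

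The product of expectations can be evaluated one agent at a time, but it is not clear that $F$ can be evaluated efficiently at all. If $m=n$ and the valuations are additive, then $F(\by)$ is the permanent of the matrix $(y_{ij}v_i(\{j\}))$. Averaging over random roundings fails: for uniform $\by$, the product is nonzero with probability at most $n!/n^n$.

For additive valuations, Anari et al.\ \cite{AGSS17} observed that $F$ counts weighted matchings. It therefore has a fully polynomial randomized approximation scheme (FPRAS), by the theorem of Jerrum, Sinclair and Vigoda \cite{JSV04}. An earlier paper of Li and Vondr\'ak \cite{LV21a} bounds the expected product from below for several classes of submodular valuations. It leaves open a counting problem that arises for coverage valuations.

Recently, an FPRAS was found for the number of common bases of two matroids \cite{OAI26,CL26}. The algorithm of Chen and Liu \cite{CL26} handles subset convolutions of log-concave polynomials more generally. Abdolazimi and Oveis Gharan \cite{AO23} showed that $\sum_S v(S)\prod_{j\in S}x_j$ is log-concave for a class that includes coverage functions and sums of matroid rank functions. Combining the two results gives an FPRAS for $F$ on that class, and we regard this as the closest prior work. However, \cite{AO23} also gives a budget-additive valuation for which the quadratic part of this polynomial is not log-concave. We are not aware of a published result for general submodular valuations.

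\paragraph{Our results and techniques.}
We consider a more general sum. Given weights $y_{ij}\ge0$, capacities $c_i\in\{0,\dots,m\}$ and an exponent $\beta>0$, let
\begin{equation}\label{eq:Z}
Z_\beta=\sum_{\substack{(S_1,\dots,S_n)\text{ a partition of }[m]\\ |S_i|\le c_i\ \forall i}}\ \ \prod_{i=1}^n\Big(v_i(S_i)^\beta\prod_{j\in S_i}y_{ij}\Big),\qquad Z=Z_1 .
\end{equation}
We recover $F(\by)$ as $Z$ by setting all capacities to $m$ and adding an agent of constant value $1$ who takes the unassigned items. When $Z>0$, the \emph{Nash distribution} picks a partition with probability proportional to its term in $Z$.

\begin{theorem}[Main Result]\label{thm:main}
Suppose that the valuations are accessible by value queries and are monotone submodular, XOS, or more generally self-bounding. Then, for arbitrary weights and capacities, there is an FPRAS for $Z$ and a polynomial-time approximate sampler for the Nash distribution. In particular, there is an FPRAS for $F(\by)$.
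\end{theorem}

By contrast, approximating the optimal Nash Social Welfare of XOS agents within $n^{1-\epsilon}$ takes exponentially many value queries \cite{BBKS20}. Thus the sum of all Nash products can be estimated to any accuracy, although the largest one cannot be estimated even roughly. Raising $\beta$ moves from the sum towards the maximum. With capacities, the transition occurs exactly at the Nash product.

\begin{theorem}\label{thm:threshold}
Consider instances with weights and capacities, and fix a rational $\beta>0$.
\begin{enumerate}
\item[(i)] If $\beta\le1$, there is an FPRAS for $Z_\beta$ with XOS valuations, using value queries.
\item[(ii)] If $\beta>1$, it is NP-hard to approximate $Z_\beta$ within a factor of $2$ for XOS valuations, even if all capacities equal $2$.
\item[(iii)] It is NP-hard to approximate $Z_1$ within a factor of $2$ for monotone subadditive valuations, even if all capacities are at most $4$.
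\end{enumerate}
\end{theorem}

In fact we can say exactly which valuations may be added to XOS. Call a class of rational-valued monotone valuations a \emph{domain} if it contains all rational XOS valuations and is closed under renaming items and adding worthless items. The deciding property, which we call \emph{co-log-concavity}, is a semidefinite condition on the effect of removing one or two items from a bundle (Definition~\ref{def:clc}).

\begin{theorem}\label{thm:domain}
Let $\cV$ be a domain, and consider instances with weights, capacities and valuations from $\cV$. If every member of $\cV$ is co-log-concave, then $Z$ has an FPRAS using value queries. Otherwise, it is NP-hard to approximate $Z$ within a factor of $2$.
\end{theorem}

This statement has the same form as the theorem of Gul and Stacchetti \cite{GS99} on the maximality of gross substitutes.

Our algorithm uses the theorem of Chen and Liu as a black box. Co-log-concavity is their zero-curvature condition, which goes back to \cite{CCCYZ25}, imposed on the items that an agent does \emph{not} receive. Our hardness results rest on the phase transition of the six-vertex model, whose hard side is due to Cai, Liu and Lu \cite{CLL19}. The new ingredients are (i) a proof that every self-bounding valuation is co-log-concave, (ii) an exact encoding of capacities that preserves this property, and (iii) a gadget in which two XOS agents turn any violation of it into a hard six-vertex model. Chen and Liu \cite[Remark 1.18]{CL26} show that their curvature bound cannot be lowered uniformly; the gadget shows that every single violating valuation causes hardness.

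\section{Preliminaries}

\paragraph{Valuations.}
We denote the set of agents by $\cA$ and the set of items by $\cG$, and abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$. A \emph{valuation} is a monotone function $v:2^\cG\to\RR_+$; we allow $v(\emptyset)>0$. It is \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. An item is \emph{worthless} if adding it never changes the value.

\paragraph{Self-Bounding Valuations.}
We call a valuation \emph{self-bounding} if
\begin{equation}\label{eq:sb}
\sum_{j\in S}\big(v(S)-v(S-j)\big)\le v(S)\qquad\text{for all }S\subseteq\cG .
\end{equation}
This is the notion of \cite{BLM00} without the bound on individual marginals. XOS valuations are self-bounding \cite{Von10}: if the additive function $\ell$ attains the maximum at $S$, then $v(S)-v(S-j)\le\ell(\{j\})$. So are submodular valuations, for which the left side of \eqref{eq:sb} is at most $v(S)-v(\emptyset)$.

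\paragraph{Co-Log-Concavity.}
For $S\subseteq\cG$, define a symmetric matrix $\Gamma_v(S)$, indexed by $S$, by
$$\Gamma_v(S)_{jk}=\begin{cases}v(S-j)^2&j=k,\\ v(S-j)\,v(S-k)-v(S)\,v(S-j-k)&j\ne k.\end{cases}$$

\begin{definition}\label{def:clc}
A valuation $v$ is \emph{co-log-concave} if $\Gamma_v(S)\succeq0$ whenever $v(S)>0$.
\end{definition}

\paragraph{Approximate Counting.}
All weights and values are rationals with numerators and denominators at most $2^b$, where $b$ is given. An FPRAS returns, with probability at least $3/4$, an estimate within a factor of $1\pm\epsilon$. An approximate sampler has total variation error at most $\epsilon$. Both run in time polynomial in $n,m,b$ and $1/\epsilon$. We use the following result.

\begin{theorem}[{Chen and Liu \cite[Theorem 1.16]{CL26}, with $\eta=\kappa=0$ and $\alpha=\one$}]\label{thm:CL}
Let $\mu,\nu:2^U\to\RR_+$ be nonzero functions with downward closed supports. Suppose that for each $\omega\in\{\mu,\nu\}$ and each $X$ with $\omega(X)>0$,
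\begin{equation}\label{eq:curv}
\Big(\omega(X+e)\,\omega(X+f)-\one[e\ne f]\,\omega(X)\,\omega(X+e+f)\Big)_{e,f\in U\setminus X}\succeq0 .
\end{equation}
Suppose we are given value oracles for $\mu$ and $\nu$, and an upper bound $\Delta$ on the ratio of any two nonzero values of the same function. Then there is an FPRAS for the subset convolution $\sum_{X\subseteq U}\mu(U\setminus X)\,\nu(X)$. It uses $\mathrm{poly}(|U|,\log\Delta,1/\epsilon)$ arithmetic operations and oracle calls.
\end{theorem}

\section{Our algorithm and analysis}

\begin{algorithm}[htbp]
\caption{\bf Estimating the sum of Nash products}\label{alg}
\begin{algorithmic}[1]
\Procedure{NashSum}{$\cA,\cG,v_1,\dots,v_n,\by,c_1,\dots,c_n,\epsilon$}
\State $d:=\sum_ic_i-m$. If $d<0$ or $v_i(\cG)=0$ for some $i$, return $0$
\State Add a set $D$ of $d$ dummy items, with $y_{ij}:=1$ for $j\in D$; let $U:=\cA\times(\cG\cup D)$
\State $w_i(S):=v_i(S\cap\cG)\cdot|S\cap D|!\cdot\one[\,|S|\ge c_i\,]$ for $S\subseteq\cG\cup D$
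\State $\mu(T):=\prod_i w_i(\{j:(i,j)\notin T\})$ for $T\subseteq U$
\State $\nu(X):=\prod_{(i,j)\in X}y_{ij}$ if no item occurs twice in $X\subseteq U$, and $\nu(X):=0$ otherwise
\State Estimate $\sum_X\mu(U\setminus X)\nu(X)$ by Theorem~\ref{thm:CL}; return the estimate divided by $d!$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} evaluates $w_i$, $\mu$ and $\nu$ only on demand. Its analysis has three phases.

\paragraph{Phase I: Complementation.}
We describe a bundle by the items missing from it, so that \eqref{eq:curv} becomes a condition on removals. The self-bounding inequality controls removals, while it says nothing about the total gain from additions. Applied to $S$ and to each $S-j$, it turns $\Gamma_v(S)\succeq0$ into a fact about substochastic matrices.

\paragraph{Phase II: Padding.}
Upper bounds on bundle sizes destroy monotonicity, but lower bounds do not. Once the number of items equals the total capacity, the two are equivalent. Dummy items achieve this at the price of a multinomial overcount, which we cancel with factorials. We show that the padded valuations $w_i$ remain co-log-concave.

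\paragraph{Phase III: Subset Convolution.}
The function $\mu$ carries the valuations, and $\nu$ enforces that bundles are disjoint. We check that both satisfy \eqref{eq:curv} and that their convolution is $d!\,Z$.

\subsection{Phase I: Complementation}

\begin{lemma}\label{lem:matrix}
Let $K$ be a nonnegative square matrix with row sums at most $1$, and let $r$ be a nonnegative vector with sum at most $1$. Then $I+K-\one r^\top$ has no negative real eigenvalue.
\end{lemma}

\begin{proof}
Suppose that $h\neq0$ is a real eigenvector with eigenvalue $-\lambda<0$. Then
$$\big((1+\lambda)I+K\big)h=(r^\top h)\,\one .$$
The matrix on the left is invertible, because $\|K\|_{\infty\to\infty}\le1<1+\lambda$. Hence $r^\top h\ne0$, and we scale $h$ so that $r^\top h=1$.

The map $g\mapsto(\one-Kg)/(1+\lambda)$ is a contraction in the maximum norm. It sends the box $\{g:0\le g_j\le\frac1{1+\lambda}\ \forall j\}$ into itself, since $0\le Kg\le\one$ there. So it has a fixed point $g$ in the box. This point solves $((1+\lambda)I+K)g=\one$, and therefore equals $h$. We obtain $1=r^\top h\le\frac1{1+\lambda}$, a contradiction.
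\end{proof}

\begin{lemma}\label{lem:sb}
Every self-bounding valuation is co-log-concave.
\end{lemma}

\begin{proof}
Fix $S$ with $v(S)>0$, and scale $v$ so that $v(S)=1$. Let $a_j=v(S-j)$. If $a_j=0$, then $v(S-j-k)=0$ for all $k$ by monotonicity, so row and column $j$ of $\Gamma_v(S)$ vanish. It is thus enough to consider the principal submatrix $\Gamma$ on $J=\{j\in S:a_j>0\}$. For $j,k\in J$, define
$$r_j=1-a_j,\qquad K_{jj}=0,\qquad K_{jk}=\frac{v(S-j)-v(S-j-k)}{v(S-j)}\quad(j\ne k).$$
These numbers are nonnegative by monotonicity. Inequality \eqref{eq:sb} for $S$ gives $\sum_jr_j\le1$, and for $S-j$ it gives $\sum_kK_{jk}\le1$.

We have $\Gamma_{jj}/a_j=1-r_j$, and for $j\ne k$,
$$\frac{\Gamma_{jk}}{a_j}=a_k-\frac{v(S-j-k)}{a_j}=(1-r_k)-(1-K_{jk})=K_{jk}-r_k .$$
With $A=\mathrm{diag}(a_j:j\in J)$, this says that $A^{-1}\Gamma=I+K-\one r^\top$. By Lemma~\ref{lem:matrix}, this matrix has no negative eigenvalue. It is similar to the symmetric matrix $A^{-1/2}\Gamma A^{-1/2}$, which is therefore positive semidefinite. Hence $\Gamma\succeq0$.
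\end{proof}

\subsection{Phase II: Padding}

\begin{lemma}\label{lem:closure}
The following valuations are co-log-concave:
\begin{enumerate}
\item[(a)] $S\cup S'\mapsto v(S)\,v'(S')$, where $v,v'$ are co-log-concave on disjoint ground sets;
\item[(b)] $S\mapsto v(S)\cdot\one[\,|S|\ge c\,]$, where $v$ is co-log-concave and $c\ge 0$ is an integer;
\item[(c)] $S\mapsto|S|!$.
\end{enumerate}
Consequently, if $v_i$ is co-log-concave, then so is the function $w_i$ of Algorithm~\ref{alg}.
\end{lemma}

\begin{proof}
All three functions are nonnegative and monotone.

In (a), the entries indexed by $j\in S$ and $k\in S'$ cancel. The matrix is block diagonal, with blocks $v'(S')^2\,\Gamma_v(S)$ and $v(S)^2\,\Gamma_{v'}(S')$.

In (b), the matrix is $\Gamma_v(S)$ if $|S|\ge c+2$. It is $aa^\top$ with $a_j=v(S-j)$ if $|S|=c+1$, and it is zero if $|S|=c$.

In (c), let $s=|S|$; the case $s\le1$ is trivial. For $s\ge2$, the diagonal entries are $((s-1)!)^2$, and the other entries are
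$$((s-1)!)^2-s!\,(s-2)!=-\frac{((s-1)!)^2}{s-1}.$$
This is a positive multiple of the Laplacian of a complete graph.
\end{proof}

\subsection{Phase III: Subset Convolution}

\begin{lemma}\label{lem:fpras}
For co-log-concave valuations, Algorithm~\ref{alg} is an FPRAS for $Z$. Moreover, the Nash distribution has an approximate sampler.
\end{lemma}

\begin{proof}
If $d<0$ or some $v_i(\cG)=0$, then $Z=0$. Otherwise $\mu(\emptyset)>0$ and $\nu(\emptyset)=1$, and we verify the remaining hypotheses of Theorem~\ref{thm:CL}. For $X\subseteq U$, write $X_i=\{j:(i,j)\in X\}$.

By Lemma~\ref{lem:closure}, $w(X)=\prod_iw_i(X_i)$ is a co-log-concave valuation on $U$. Since $\mu(T)=w(U\setminus T)$, the support of $\mu$ is downward closed, and its matrix \eqref{eq:curv} at $T$ is $\Gamma_w(U\setminus T)\succeq0$.

The support of $\nu$ is also downward closed. Its matrix \eqref{eq:curv} at $X$ is block diagonal, with one block for each item $j$. The block is zero if $j$ occurs in $X$, and otherwise it is $\nu(X)^2\,(y_{ij}y_{i'j})_{i,i'\in\cA}\succeq0$.

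We have $d\le nm$ and $|U|\le n^2m$. The nonzero values of $\mu$ lie in $[2^{-bn},2^{bn}(d!)^n]$, and those of $\nu$ lie in $[2^{-bm},2^{bm}]$. One evaluation of $\mu$ takes $n$ value queries. So Theorem~\ref{thm:CL} applies, with polynomial running time.

Next we compute the convolution $\sum_Xw(X)\nu(X)$. In a nonzero term, the sets $X_i$ are disjoint and $|X_i|\ge c_i$. There are exactly $\sum_ic_i$ items, so the sets $X_i$ partition $\cG\cup D$ and $|X_i|=c_i$. Thus the sets $S_i=X_i\cap\cG$ form a partition as in \eqref{eq:Z}. Conversely, each such partition can be completed with dummy items in $d!/\prod_i(c_i-|S_i|)!$ ways, and each completion contributes
$$\prod_{i\in\cA}\Big(v_i(S_i)\,(c_i-|S_i|)!\prod_{j\in S_i}y_{ij}\Big).$$
The convolution therefore equals $d!\,Z$.

Sampling follows by self-reducibility \cite{JVV86}. We can force item $j$ to go to agent $i$ by setting $y_{i'j}=0$ for all $i'\ne i$, and $Z$ is the sum of the $n$ resulting values. For each item in turn, estimate these $n$ values and fix its owner with probability proportional to the estimates. Use relative error $\epsilon/(4m)$ and, by taking medians, failure probability $\epsilon/(2nm)$ per estimate. Each step is then within total variation distance $\epsilon/m$ of the correct conditional distribution, so the total error is at most $\epsilon$.
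\end{proof}

\subsection{Conclusion of the analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:sb} and~\ref{lem:fpras}. The constant valuation used to express $F(\by)$ as $Z$ is self-bounding.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
For $t\in[0,1]$ and $0<\beta\le1$ we have $1-t^\beta\le1-t$. Taking $t=v_i(S-j)/v_i(S)$ when $v_i(S)>0$ shows that $v_i^\beta$ is self-bounding. It only remains to make its values rational. For a small $\delta\in(0,1)$, compute deterministically a rational $\tilde v_i(S)$ with
$$0\le\tilde v_i(S)-v_i(S)^\beta-\delta(|S|+1)\le\delta/m .$$
Then $\tilde v_i$ is monotone. It is self-bounding, since
$$\sum_{j\in S}\big(\tilde v_i(S)-\tilde v_i(S-j)\big)\le v_i(S)^\beta+\delta|S|+\delta|S|/m\le\tilde v_i(S).$$
Let $\tilde Z$ be the value of $Z$ for the valuations $\tilde v_i$. We have $0\le\tilde Z-Z_\beta\le\delta\,2^{\mathrm{poly}(n,m,b)}$, while $Z_\beta$ is either $0$ or at least $\zeta=2^{-b(n+m)}$. Choose $\delta$ of polynomial bit length so that $\tilde Z-Z_\beta\le\epsilon\zeta/4$. Estimate $\tilde Z$ with relative error $\epsilon/4$, and replace the estimate by $0$ if it is below $\zeta/2$.
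\end{proof}

The expectation $F(\by)$ may come entirely from exponentially rare outcomes of the rounding. The sampler nevertheless finds an outcome that nearly matches it.

\begin{corollary}
Given self-bounding valuations, accessible by value queries, and a fractional allocation $\by$, one can find with probability at least $3/4$ an allocation satisfying $\prod_iv_i(S_i)\ge(1-\epsilon)F(\by)$, in time $\mathrm{poly}(n,m,b,1/\epsilon)$.
\end{corollary}

\begin{proof}
Assume $F(\by)>0$. The Nash distribution has density $\prod_iv_i(S_i)/F(\by)$ with respect to independent rounding. The allocations on which this density is below $1-\epsilon$ have Nash probability at most $1-\epsilon$. So a sample with error $\epsilon/2$ succeeds with probability at least $\epsilon/2$, and we return the best of $O(1/\epsilon)$ samples.
\end{proof}

We remark that Theorem~\ref{thm:main} contains the open problem of counting constrained mappings from \cite{LV21a}. That problem has a set $B$ partitioned into $B_1,\dots,B_n$ and weights $q_{je}\ge0$, and asks for an estimate of
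$$\sum_{\sigma:\cG\to B}\ \prod_{j\in\cG}q_{j\sigma(j)}\prod_{i=1}^n|\sigma(\cG)\cap B_i| .$$
Grouping the mappings by the sets $S_i=\sigma^{-1}(B_i)$ shows that this is $Z$ for $c_i=m$, $y_{ij}=\sum_{e\in B_i}q_{je}$, and the coverage valuations $v_i(S)=\sum_{e\in B_i}\big(1-\prod_{j\in S}(1-q_{je}/y_{ij})\big)$, where $0/0=0$. This special case can also be derived from \cite{AO23} and \cite{CL26}.

\section{Hardness of approximation}

Throughout this section, $\beta\ge1$ is a fixed rational. In all our instances the capacities sum to the number of items, so every agent is filled exactly to capacity.

\subsection{Switches}

A \emph{switch} is an instance with four distinguished items, called \emph{ports}, whose total capacity is two less than its number of items. The ports form a left pair $P_L$ and a right pair $P_R$. For a set $P$ of two ports, let $W(P)$ be the value of $Z_\beta$ after the other two ports are deleted. The switch has \emph{type} $(\alpha_L,\alpha_R,\gamma)$ if $W(P_L)=\alpha_L$, $W(P_R)=\alpha_R$, and $W(P)=\gamma$ for each of the four mixed pairs. It is \emph{supercritical} if
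$$\alpha_L\alpha_R>4\gamma^2 .$$

We \emph{wire} switches together by identifying ports of different switches in pairs. For each agent, the items outside its own switch are worthless and have weight $0$. If all ports are paired, then the total capacity equals the number of items. In every nonzero term of \eqref{eq:Z}, each switch then takes all its non-port items and exactly two ports. Hence $Z_\beta$ is the sum, over such assignments of the ports, of the product of the values $W$.

The \emph{basic switch} has one agent, and its only items are the four ports. The agent has capacity $2$, unit weights, and the XOS valuation $\max\{|S\cap P_L|,|S\cap P_R|\}$. Its type is $(2^\beta,2^\beta,1)$.

A switch of type $(\alpha,\alpha,\gamma)$ is a vertex of the six-vertex model with parameters $(\gamma,\gamma,\alpha)$. The next lemma is thus essentially a case of \cite[Theorem 1.1]{CLL19}. We include a proof in the form that we need.

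\begin{lemma}\label{lem:hard}
Fix a supercritical switch with rational weights and values. It is NP-hard to approximate $Z_\beta$ within a factor of $2$ on instances wired from copies of this switch and of the basic switch.
\end{lemma}

\begin{proof}
Put two switches in series by identifying the right ports of the first with the left ports of the second. Types $(\alpha_L,\alpha_R,\gamma)$ and $(\alpha'_L,\alpha'_R,\gamma')$ yield a switch of type $(\alpha_L\alpha'_L,\alpha_R\alpha'_R,2\gamma\gamma')$, because in the mixed case the two middle items can be shared in two ways. A \emph{rod} consists of $2t$ copies of the given switch in series, with left and right exchanged in every second copy. Its type is $(C,C,\theta C)$, where
$$C=(\alpha_L\alpha_R)^t,\qquad\theta=\frac12\Big(\frac{4\gamma^2}{\alpha_L\alpha_R}\Big)^t .$$

We reduce from Max-Cut. Take a graph with $N$ vertices, none isolated, and maximum cut $\kappa$. Replace each edge by $k=N+4$ parallel edges, and let $E$ be the new number of edges. By supercriticality, we can choose $t=O(E)$ so that $\theta\,2^{(6+\beta)E}\le1$.

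For each vertex, take one rod per incident edge and arrange these rods in a ring: one right port of each rod is identified with one left port of the next. Every rod keeps one free left port and one free right port. For each edge, with rods $\rho$ and $\rho'$ at its ends, add a basic switch. Its left pair consists of the free left port of $\rho$ and the free right port of $\rho'$. Its right pair consists of the other two free ports. Altogether there are $2E$ rods, $E$ basic switches and $6E$ shared ports.

Call an assignment of the ports \emph{pure} if no rod takes a mixed pair. Of two consecutive rods in a ring, exactly one takes their shared port. So in a pure assignment, the rods of a ring either all take their left pairs or all take their right pairs. Any such choice for each ring leaves exactly two ports to every basic switch. Pure assignments therefore correspond to two-colorings of the vertices.

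The basic switch of an edge receives its left or right pair if the two ends have different colors, and a mixed pair otherwise. A coloring that cuts $s$ edges of the original graph thus contributes $C^{2E}\,2^{\beta ks}$. All assignments that are not pure contribute at most $2^{6E}\cdot\theta\,C^{2E}\,2^{\beta E}\le C^{2E}$ in total. Consequently,
$$2^{\beta k\kappa}\le Z_\beta/C^{2E}\le2^{N+1}\,2^{\beta k\kappa}.$$
If $\hat Z$ is within a factor of $2$ of $Z_\beta$, then $\log_2(\hat Z/C^{2E})$ lies in $[\beta k\kappa-1,\ \beta k\kappa+N+2]$. Since $\beta k\ge N+4$, these intervals are at distance at least $1$ for distinct integers $\kappa$. We can therefore recover $\kappa$ in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
For $\beta>1$ we have $2^\beta\cdot2^\beta>4$, so the basic switch is supercritical. Apply Lemma~\ref{lem:hard}.
\end{proof}

\subsection{From a valuation to a switch}

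From now on $\beta=1$. The basic switch then lies exactly on the boundary $\alpha_L\alpha_R=4\gamma^2$. Agents of the same form let us transfer a violation of co-log-concavity to four ports without loss.

\begin{lemma}\label{lem:gadget}
Let $u$ be a valuation on a set $T$ with $|T|\ge2$. Define a matrix $B$ by $B_{jk}=u(T-j-k)$ for $j\ne k$ and $B_{jj}=0$. For any $p,q\in\RR_+^T$, there is a switch of type
$$\big(2\,q^\top Bq,\ \ 2\,p^\top Bp,\ \ p^\top Bq\big).$$
It consists of one agent with valuation $u$ and capacity $|T|-2$, and two XOS agents of capacity $2$.
\end{lemma}

\begin{proof}
The items are $T$ and four ports. The central agent has valuation $u(S\cap T)$ and weight $1$ on $T$. The left agent has valuation $\max\{|S\cap T|,|S\cap P_L|\}$, weight $p_j$ on $j\in T$, and weight $1$ on $P_L$. The right agent is defined in the same way from $q$ and $P_R$. All other weights are $0$.

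If the switch takes $P_L$, then the left agent takes $P_L$ and the right agent takes a pair $\{j,k\}\subseteq T$. Both get value $2$, and the central agent gets $B_{jk}$. Hence $W(P_L)=4\sum_{\{j,k\}}q_jq_kB_{jk}=2q^\top Bq$. Symmetrically, $W(P_R)=2p^\top Bp$. For a mixed pair, each of the two XOS agents takes one port and one item of $T$, and gets value $1$. The total is $\sum_{j\ne k}p_jq_kB_{jk}=p^\top Bq$.
\end{proof}

This switch is supercritical exactly when
\begin{equation}\label{eq:cs}
(p^\top Bp)(q^\top Bq)>(p^\top Bq)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(iii)]
Let $T$ be the union of two disjoint triples $T_1,T_2$. Set $u(\emptyset)=0$, $u(S)=2$ if $S$ contains $T_1$ or $T_2$, and $u(S)=1$ otherwise. This valuation is monotone and subadditive. For $j\ne k$, we have $B_{jk}=2$ if $j,k$ lie in the same triple, and $B_{jk}=1$ otherwise. Let $p,q$ be the indicator vectors of $T_1,T_2$. Then $p^\top Bp=q^\top Bq=12$ and $p^\top Bq=9$. So \eqref{eq:cs} holds, and Lemma~\ref{lem:hard} applies. All capacities are $2$ or $4$.
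\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
The first statement is Lemma~\ref{lem:fpras}. For the second, let $v\in\cV$ fail to be co-log-concave at a set $S$ with $v(S)>0$. Write $\Gamma_v(S)=aa^\top-v(S)M$, where $a_j=v(S-j)$, $M_{jj}=0$, and $M_{jk}=v(S-j-k)$ for $j\ne k$. There is a rational vector $h$ with
\begin{equation}\label{eq:viol}
v(S)\;h^\top Mh>(a^\top h)^2 .
\end{equation}

Let $D$ be a set of $d\ge2$ new items. Put $T=S\cup D$ and $u(X)=v(X\cap S)$, and let $B$ be the matrix of Lemma~\ref{lem:gadget}. Consider two vectors in $\RR^T$: the first equals $1/d$ on $D$ and $0$ on $S$, and the second equals $0$ on $D$ and $h$ on $S$. Their Gram matrix with respect to $B$ is
$$\begin{pmatrix}(1-1/d)\,v(S)&a^\top h\\ a^\top h&h^\top Mh\end{pmatrix}.$$
By \eqref{eq:viol}, we can fix $d$ so large that this matrix is positive definite. The two vectors then span a plane on which $B$ is positive definite.

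Take $p=\one$. As $B$ is nonnegative and nonzero, $p^\top Bp>0$. The plane contains a nonzero rational vector $g$ with $p^\top Bg=0$, and we scale it so that $q=p+g$ is nonnegative. Then
$$p^\top Bq=p^\top Bp,\qquad q^\top Bq=p^\top Bp+g^\top Bg>p^\top Bp .$$
Thus \eqref{eq:cs} holds, and Lemma~\ref{lem:gadget} gives a supercritical switch.

Finally, suppose that the ground set of $v$ has $s>0$ items outside $S$. Add these items to the switch, together with an agent of capacity $s$ and valuation $X\mapsto|X|$. This agent has weight $1$ on the added items and $0$ elsewhere, and all other agents have weight $0$ on them. Every $W(P)$ is multiplied by $s$, so the switch remains supercritical. The central agent can now be given $v$ itself, extended by worthless items. All valuations then belong to $\cV$, and Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\section{Conclusion}

We have shown that the multilinear extension of the Nash product can be evaluated to any relative accuracy for XOS valuations. With capacities, we have also located the limits of this result, both in the exponent and in the class of valuations. Several questions remain.

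All our hardness proofs use capacities. Without them, we do not know whether $F(\by)$ has an FPRAS for subadditive valuations, or at which exponent the XOS problem becomes hard.

The basic switch is XOS but not submodular. The critical exponent for submodular valuations may therefore be larger than $1$, even with capacities.

Finally, our results do not improve the approximation factor for maximizing Nash Social Welfare. They do make $F$ and its partial derivatives available to an algorithm, and it would be interesting to use this exact objective in place of the relaxation of \cite{LV21}.

\end{document}
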